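# What the Underlying Graphs of Proportional-Edge Proximity Catch Digraphs Retain: Reconstruction, Sufficiency, and Most Powerful Tests of Spatial Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximity catch digraphs (PCDs) reduce a two-class spatial pattern to a graph, and several invariants of that graph have been used to test for segregation and association. This article determines how much of the pattern the graph itself retains. Consider $n$ points from an unknown density on a triangle, bounded above and below, and the proportional-edge PCD with parameter $r\ge2$. Up to the symmetries of the triangle, the AND-underlying graph determines the points in an explicit central region, and the OR-underlying graph determines those in the three corners. The error is $n^{-1+o(1)}$, far below the spacing $n^{-1/2}$ of the points. Neither the exponent nor the regions can be improved. The two graphs together, or the digraph for any $r>3/2$, are asymptotically sufficient for smooth densities. Under the standard alternatives, tests that see only one underlying graph attain the Neyman–Pearson bound when a fraction of order $1/n$ of the area is forbidden, whereas the relative edge density needs a fraction of order $n^{-1/2}$. The OR-graph attains the bound for segregation and the AND-graph for association, and neither can replace the other. This is the opposite of the pairing recommended for the edge density.

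## 1 Introduction

Two classes of points, such as two plant species, are segregated when one class keeps away from the other and associated when it gathers near the other (Dixon (1994)). One family of tests for these patterns first converts the data into a graph. The points of one class are triangulated, each point of the other class receives a proximity region inside its triangle, and arcs are drawn from it to the points in that region. The result is a *proximity catch digraph* (PCD).

The goal of this article is to find what this conversion keeps and what it discards, and so to decide how powerful any test based on the graph can be.

PCDs descend from the class cover catch digraphs of Priebe et al. (2001). Ceyhan and Priebe (2005) introduced the proportional-edge family and used its domination number, and Ceyhan et al. (2006) used its arc density. Ceyhan (2009) turned to the edge densities of two undirected graphs. The *AND-underlying graph* joins two points when both arcs are present, and the *OR-underlying graph* joins them when at least one is. That article recommends the first against segregation and the second against association, with parameter $r$ between about 2 and 3. It also recalls the general concern that graphs lose geographic reference and scale. Each of these studies evaluates particular statistics, which leaves open whether another invariant of the same graph would do much better.

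We answer this question for all invariants at once. For $r\ge2$, each underlying graph locates the points in one part of the triangle to within $n^{-1+o(1)}$, without knowledge of the density, and cannot locate the points in the rest. The two visible parts cover the triangle. Asymptotic sufficiency and asymptotically most powerful tests follow. Both consequences depend on an error smaller than $n^{-1/2}$.

The closest earlier work concerns Euclidean random geometric graphs (Díaz et al. (2020), Arias-Castro et al. (2021), Dani et al. (2022)). For dense graphs on uniform points in the unit square, Dani et al. obtain error $O(\sqrt{\log n/n})$. For noisy graphs on $d$-dimensional manifolds, Huang et al. (2026) go below the spacing of the points when $d>5$. Related questions arise in ordinal embedding (Kleindessner and von Luxburg (2014), Arias-Castro (2017), Ellenberg and Jain (2019)). These results do not cover PCDs, whose neighborhoods vary in size and can hide a coordinate entirely.

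Our main tool states that a well-spread planar point set is determined, up to a homothety and a mean error $O(1/n)$, by its approximate orders in three directions. It is a finite-sample counterpart of the uniqueness of additive representations (Luce and Tukey (1964)). Its first step borrows ideas of Hyers (1941) and Blum et al. (1993). The limit argument in Appendix 4 is in the spirit of the rigidity theorem for order types of Goaoc et al. (2018).

We describe the graphs in Section 2 and give the reconstruction results in Section 3. We establish sufficiency and optimal power in Section 4, treat multiple triangles in Section 5, and conclude in Section 6. The long proofs are in the Appendix.

## 2 The Underlying Graphs in Barycentric Coordinates

### 2.1 Preliminaries

Let $T$ be the triangle with vertex set $\mathcal Y_3=\{\mathsf y_1,\mathsf y_2,\mathsf y_3\}$. "Area" means the uniform probability measure $\mathcal U$ on $T$. Let $b_1,b_2,b_3$ be the barycentric coordinates, and put $|x-z|=\max_i|b_i(x)-b_i(z)|$. Indices $i,j,k$ that appear together are distinct. For $r\ge1$ define
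$$t_i=1-b_i,\qquad c_i=1-rt_i,\qquad t=\min_i t_i,\qquad c=\max_i c_i=1-rt .$$
We call $t(x)$ the *depth* of $x$, and an index attaining it the *type* of $x$. Ties may be broken in any way. In the proportional-edge PCD $D$, a point $x$ of type $i$ satisfies
$$x\to z\iff t_i(z)\le r\,t_i(x)\iff b_i(z)\ge c(x).\tag{1}$$
Permuting the three coordinates of all points leaves $D$ unchanged, so positions can be recovered only up to such a permutation.

### 2.2 The Visible Regions

Let $r\ge2$. Since $t_i+t_j\ge1$, the *corners* $\mathcal C_i=\{c_i>0\}$ are disjoint. The rest of $T$ is the *middle* $M=\{c\le0\}$, whose points send arcs to all points. If $j$ is not the type of $x$, then $rt_j(x)\ge1$. Hence (1) gives the following descriptions of the underlying graphs:
$$x,z\text{ are adjacent in }G_{\rm and}\iff t_i(x)/r\le t_i(z)\le r\,t_i(x)\ \text{ for } i=1,2,3,\tag{2}$$
$$x,z\text{ are non-adjacent in }G_{\rm or}\iff x\in\mathcal C_i,\ z\in\mathcal C_j,\ b_i(z)<c(x),\ b_j(x)<c(z)\ \text{ for some } i\ne j.\tag{3}$$
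Define
$$W_{\rm and}=\{\min_i b_i+rc<1\},\qquad W_{\rm or}=\{c>0\}.$$
Both are open relative to $T$. Since $M\subset W_{\rm and}$, they cover $T$.

**Lemma 2.1. Blind Zones:** *The following moves of a single point leave the graph unchanged:*

*(a) for $G_{\rm or}$ with $r\ge2$, a move within $T\setminus W_{\rm or}=M$;*

*(b) for $G_{\rm and}$ with $r\ge2$, a move within $\mathcal C_j\setminus W_{\rm and}$ that preserves $t_j$;*

*(c) for $D$ with $r<3/2$, a move within $\{t_i>2r/3,\ t_k>2r/3\}$ that preserves $t_j$.*

**Proof:** Part (a) follows from (3). For (b), let $x\in\mathcal C_j\setminus W_{\rm and}$, so that $t_i(x)\le rc(x)$ for each $i\ne j$. If $t_j(z)\le rt_j(x)$, then
$$t_i(x)/r\le c(x)\le b_j(z)\le t_i(z)\le1\le rt_i(x).$$
Thus only the index $j$ matters in (2). In (c) the point has type $j$. It receives no arc from another type, because no depth exceeds $2/3$. $\blacksquare$

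### 2.3 Regular Configurations

A *$\nu$-set* is a set $\{x\in T:\sum_i w_i(b_i(x))>0\}$ in which each $w_i$ is a real step function with at most $\nu$ pieces. For example, if each $B_i$ is a union of $\nu$ intervals, then $\{b_i\in B_i\text{ for all }i\}$ is a $(2\nu+1)$-set. When each $B_i$ is one interval, we call this set a *box*.

Put $\Lambda(y)=y\log(e+1/y)$. This function is increasing, and $\Lambda(Ly)\le L\Lambda(y)$ for $L\ge1$. A labelled configuration $\mathcal X$ of $n$ points in $T$, with empirical measure $P_n$, is *$A$-regular* if for every $\nu\ge1$ and every $\nu$-set $E$,
$$\mathcal U(E)\le A\{P_n(E)+\Lambda(\nu/n)\},\qquad P_n(E)\le A\{\mathcal U(E)+\Lambda(\nu/n)\}.$$
In particular, every box whose area exceeds a suitable multiple of $\log n/n$ contains a point.

**Lemma 2.2.** *An iid sample whose density $f$ with respect to $\mathcal U$ satisfies $1/B\le f\le B$ is $A$-regular with probability at least $1-n^{-2}$, where $A$ depends only on $B$.*

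**Proof:** Only $\nu\le n$ needs proof. On $2n$ points, each coordinate order can be divided into at most $\nu$ consecutive groups in at most $(3en/\nu)^\nu$ ways. Given the groups, membership in $E$ is the sign of a linear form in $3\nu$ parameters. By Sauer's lemma, the $\nu$-sets therefore have at most $S=(3en/\nu)^{6\nu}$ traces on $2n$ points.

Let $P$ be the sampling law. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. (2005), Theorem 5.1) imply that, with probability at least $1-2\xi$, every $\nu$-set satisfies $P(E)\le2P_n(E)+4n^{-1}\log(4S/\xi)$ and the same bound with $P$ and $P_n$ exchanged. Take $\xi=n^{-3}/2$ and sum over $\nu$. $\blacksquare$

From now on, $C$ denotes a positive constant that may change from line to line. It may depend on $r$, $A$, and any fixed sets and parameters, but not on $n$ or the configurations. Assertions are for $n\ge n_0$, where $n_0$ has the same dependence. We write $\Delta$ for a quantity of the form
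$$\Delta=n^{-1}\exp\big(C\sqrt{\log n}\big).$$

## 3 Reconstruction of the Points from the Graphs

### 3.1 Rigidity of Three Orders

Let $\mathcal X,\mathcal X'$ be configurations of $n$ points in $T$. For $x\in\mathcal X$, write $x'$ for the point of $\mathcal X'$ with the same label.

A finite set $Q\subset\mathbb R$ of *cuts* is a *ruler* on an interval $I$ if, for every $\nu$, any union of $\nu$ subintervals of $I$ that misses $Q$ has length at most $C\Lambda(\nu/n)$. Regularity supplies rulers. If the sections $\{b_i=s\}$, $s\in I$, of a box have lengths bounded below, then the $b_i$-values of the points of a regular configuration in that box form a ruler on $I$. Removing the cuts in an interval of length $C\log n/n$ leaves a ruler.

We say that $Q$ *orders* $S\subset T$ in direction $i$ if
$$x,z\in\mathcal X\cap S,\quad q\in Q,\quad b_i(x)<q<b_i(z)\quad\Longrightarrow\quad b_i(x')\le b_i(z').$$
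A *hexagon* is a planar set $H(p,\rho)=\{x:|x-p|\le\rho\}$ that is contained in $T$. Its projections are $I_i=[b_i(p)-\rho,b_i(p)+\rho]$, and all its sections have length at least $\rho$. It is *ordered* if, for each $i$, a ruler on $I_i$ orders it in direction $i$. A *homothety* $\ell$ acts on the coordinates by $\ell_i(s)=as+\beta_i$, where $a+\sum_i\beta_i=1$.

**Theorem 3.1. Rigidity:** *Let $\mathcal X$ be $A$-regular and let $H$ be an ordered hexagon. There is a homothety $\ell$ with $|a|\le C$ such that, for every compact $K\subset H$ containing no vertex of $H$ and every $s\ge1$,*
$$\#\{x\in\mathcal X\cap K:\ |x'-\ell(x)|>s/n\}\le Cn\exp\{-(\log s)^2/C\}.\tag{4}$$
*In particular, each of these errors is at most $\Delta$, and their sum is at most $C$.*

The proof is in Appendix 1.

### 3.2 Reconstruction and Its Limits

Let $G$ and $W$ be as in any row of the following table.

| Observation $G$ | Parameter | Visible region $W$ |
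|---|---|---|
| $G_{\rm and}$ | $r\ge2$ | $W_{\rm and}$ |
| $G_{\rm or}$ | $r\ge2$ | $W_{\rm or}$ |
| $(G_{\rm and},G_{\rm or})$ | $r\ge2$ | $T$ |
| $D$ | $r>3/2$ | $T$ |

**Theorem 3.2. Uniqueness of Realizations:** *Let $\mathcal X$ and $\mathcal X'$ be $A$-regular configurations with the same $G$, and let $K\subset W$ be compact. After one permutation of the coordinates of $\mathcal X'$,*
$$\max_{x\in\mathcal X\cap K}|x'-x|\le n^{-1}\exp\big(C\sqrt{\log n}\big).$$
*If $G=G_{\rm and}$ and $K$ lies in the planar interior of $M$, then also*
$$\frac1n\sum_{x\in\mathcal X\cap K}|x'-x|\le\frac Cn .$$

The cases $D$, $G_{\rm or}$, and $G_{\rm and}$ are proved in Appendices 2, 3, and 4. For the pair of graphs, cover $T$ by a compact subset of $W_{\rm and}$ and a compact subset of $W_{\rm or}$ that share an open set. The two permutations then coincide.

Given $G$, let $\widehat{\mathcal X}(G)$ be a configuration that produces $G$ and whose regularity constant is at most twice the infimum over all such configurations. It depends only on $G$ and $r$. If the sample is $A$-regular, then $\widehat{\mathcal X}(G)$ is $2A$-regular. Lemma 2.2 therefore gives the following.

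**Corollary 3.3. Reconstruction:** *For an iid sample $\mathcal X$ with density between $1/B$ and $B$, the conclusions of Theorem 3.2 hold for $\mathcal X'=\widehat{\mathcal X}(G)$ with probability at least $1-n^{-2}$. The constants depend only on $r$, $B$, and $K$.*

**Theorem 3.4. Sharpness:** *Let the sample be uniform, let $O\subset T$ be a disc, and measure errors after the most favorable permutation of the coordinates.*

*(a) For every $\xi>0$ there is $\kappa>0$ such that, for any estimator based on $D$, the errors of the points in $O$ have sum at least $\kappa$ with probability at least $1-\xi$.*

*(b) If $O$ lies in a zone of Lemma 2.1, there is $\kappa>0$ such that any estimator based on the corresponding graph errs by at least $\kappa$ at some point in $O$, with probability tending to one.*

**Proof:** (a) We use a standard perturbation argument (compare Ellenberg and Jain (2019)). Divide $T$ into triangular cells by the lines $b_i\in\mathbb Z/N$, where $N=\lceil Ln\rceil$. Let $\bar x$ be the center of the cell of $x$. Call $x$ *free* if its cell lies in $O$ and in the interior of one type, and if $|t_i(\bar z)-rt_i(\bar x)|$ and $|t_i(\bar x)-rt_i(\bar z)|$ exceed $(r+1)/N$ for all $i$ and all other sample points $z$.

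The expected number of non-free points in $O$ is at most $Cn/L+o(n)$. For large $L$, there are thus at least $n\,\mathcal U(O)/2$ free points with probability at least $1-\xi/2$. Reveal all cells and the positions of all non-free points. By (1) this determines $D$, while the free points remain independent and uniform in their cells. Each lies at distance at least $1/(CN)$ from its estimate with probability at least $1/2$. Apply the law of large numbers for each of the six permutations.

(b) Take a parallelogram in $O$ with two sides along the direction of the permitted moves. Reveal everything except the positions, in that direction, of the points in the parallelogram. This determines the graph. The hidden positions, whose number is of order $n$, are independent and uniform on segments of a fixed length. Conclude as in (a). $\blacksquare$

Thus the mean error $1/n$ is optimal, the visible regions are exact up to their boundaries, and $r=3/2$ is the threshold for the digraph.

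## 4 Asymptotic Performance of Graph-Based Procedures

### 4.1 Asymptotic Sufficiency

Fix $B>1$ and $0<\gamma\le1$. Let $\mathcal F$ consist of the densities $1/B\le f\le B$ whose gradients are bounded by $B$ and are $\gamma$-Hölder with constant $B$. Let $\mathcal X^*$ be the sample after one uniformly random permutation of the three coordinates. For symmetric $f$, it has the same law as the sample.

**Theorem 4.1. Asymptotic Sufficiency:** *Let $G=(G_{\rm and},G_{\rm or})$ with $r\ge2$, or $G=D$ with $r>3/2$. From $G$ and independent randomization, without knowing $f$, one can generate a configuration whose law approaches that of $\mathcal X^*$ in total variation, uniformly over $\mathcal F$.*

Since $G$ is a function of $\mathcal X^*$, the two experiments are asymptotically equivalent in the sense of Le Cam.

**Proof:** Take $T$ equilateral. Let $\psi:\mathbb R^2\to T$ fold the plane onto $T$ by repeated reflection in the sides, and put $h=n^{-1/2+\kappa}$ for a small $\kappa>0$. Consider the operation that permutes the coordinates at random, adds independent $\mathcal N(0,h^2I)$ vectors to the points, and applies $\psi$. We apply it to $\widehat{\mathcal X}(G)$.

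On the event of Corollary 3.3, applying the operation to the true sample instead changes the conditional law of the output by at most $C\sqrt n\,\Delta/h\to0$ in total variation. Applied to the true sample, the operation yields a randomly permuted iid sample from $f_h$, the Gaussian smoothing of $f\circ\psi$ restricted to $T$.

Since $f\circ\psi$ is Lipschitz, $|f_h-f|\le Ch$ everywhere. Taylor's formula gives $|f_h-f|\le Ch^{1+\gamma}$ at distance more than $h\log n$ from the boundary. The squared Hellinger distance between $f_h$ and $f$ is therefore at most $C(h^{2+2\gamma}+h^3\log n)$. This is $o(1/n)$ for small $\kappa$, so the two product laws merge in total variation. $\blacksquare$

The theorem fails for either underlying graph alone, and for $D$ with $r<3/2$. By Lemma 2.1, mass can then be rearranged smoothly and symmetrically without changing the law of the graph.

### 4.2 Power under Segregation and Association

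The null hypothesis $H_o$ is that the sample is uniform. The alternatives of Ceyhan (2009) are uniform outside a forbidden set, and we index them by its area $\delta<1/4$:
$$H^S_\delta:\ F^S_\delta=\{3t^2<\delta\},\qquad H^A_\delta:\ F^A_\delta=\{(2-3t)^2<\delta\}.$$
In terms of the parameter $\varepsilon$ of that article, $\delta=4\varepsilon^2$ and $\delta=12\varepsilon^2$, respectively.

The likelihood ratio is at most $(1-\delta)^{-n}$. At $\delta=\lambda/n$, a test of asymptotic level $\alpha$ that sees all coordinates therefore has limiting power at most
$$\Pi(\lambda)=\min(1,\alpha e^\lambda).$$
The edge density is far from this bound. Resampling the forbidden points changes it by $O_P(\delta)$, while its null standard deviation at fixed $r$ is of order $n^{-1/2}$. Its limiting power thus equals its size when $\delta=o(n^{-1/2})$.

For a configuration, put $R^S=n\min_x3t(x)^2$ and $R^A=n\min_x(2-3t(x))^2$. Let $\widehat R^S$ be computed from $\widehat{\mathcal X}(G_{\rm or})$, and $\widehat R^A$ from $\widehat{\mathcal X}(G_{\rm and})$.

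**Theorem 4.2. Most Powerful Tests:** *Fix $r\ge2$ and $0<\alpha<1$.*

*(a) The test that rejects for $\widehat R^S>\log(1/\alpha)$ has limiting size $\alpha$, and limiting power $\Pi(\lambda)$ against $H^S_{\lambda/n}$ for every $\lambda>0$. The same holds for $\widehat R^A$ against $H^A_{\lambda/n}$.*

*(b) Let $\lambda=\log(1/\alpha)$, so that $\Pi(\lambda)=1$. Against $H^S_{\lambda/n}$, every test of asymptotic level $\alpha$ based on $G_{\rm and}$ has power at most $1-\frac12\lambda e^{(1-2r^2)\lambda}+o(1)$.*

*(c) Against $H^A_\delta$, the power of every test based on $G_{\rm or}$ exceeds its size by at most $C\sqrt n\,\delta$.*

**Proof:** (a) Let $R$ be either statistic. Under the corresponding law with $\delta=\lambda/n$, $\lambda\ge0$, the variable $R-\lambda$ converges to a standard exponential. The test based on $R$ therefore has the stated size and power.

The likelihood ratio is bounded, so the sample is regular with probability tending to one. In a regular configuration, the point of least depth lies in $\{c\ge1/2\}\subset W_{\rm or}$, and the point of greatest depth lies in $\{t\ge3/5\}\subset W_{\rm and}$. Apply Theorem 3.2 to the sample and its reconstruction, in both orders. The relevant extreme depths differ by at most $\Delta$, so $|\widehat R^{1/2}-R^{1/2}|\le3\sqrt n\,\Delta\to0$.

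(b) Put $Z_1=F^S_{\lambda/n}$, $Z_2=F^S_{2\lambda/n}\setminus Z_1$, and $Z=F^S_{2r^2\lambda/n}$. Let $E_0$ be the event that $Z_1$ is empty. For $l=1,2$, let $E_l$ be the event that $Z$ contains exactly one point and that this point lies in $Z_l$. Under $H_o$, the events $E_1$ and $E_2$ have the same probability, which tends to $p=\lambda e^{-2r^2\lambda}$. By (2) the single point is isolated, so $G_{\rm and}$ has the same conditional law on both events.

The alternative is $H_o$ conditioned on $E_0$. Also $E_2\subset E_0$ and $E_1\cap E_0=\emptyset$. If a test $\phi$ has type II error $q$, its size is therefore at least
$$\mathbf E_o[\phi;E_0]+\mathbf E_o[\phi;E_1]=\mathbf E_o[\phi;E_0]+\mathbf E_o[\phi;E_2]\ge e^{-\lambda}(1-q)+p-e^{-\lambda}q-o(1).$$
Since $\alpha=e^{-\lambda}$, this gives $q\ge pe^\lambda/2-o(1)$.

(c) We have $F^A_\delta\subset M$, and $G_{\rm or}$ is a function of the sample with $M$ collapsed to one point. Since $\mathcal U(M)\ge1/4$, the likelihood ratio of one collapsed observation is $1+O(\delta)$ uniformly. The squared Hellinger distance for $n$ observations is thus at most $Cn\delta^2$, which gives the bound in total variation. $\blacksquare$

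**Remark 4.3.** The efficiency comparison of Ceyhan (2009) concerns the numbers of edges, and Theorem 4.2 does not contradict it. The theorem shows that the ranking is reversed when the whole graph may be used. $\square$

## 5 Multiple Triangle Case

Let $\mathcal Y_m$ be fixed, with $J_m$ Delaunay triangles, and let $H_o$ be uniformity on its convex hull. The alternatives forbid the fraction $\delta$ of every triangle. We observe only the graph, without the assignment of its vertices to triangles. Reconstruct each of its $J_m$ largest components separately, and take the minima in $\widehat R^S$ and $\widehat R^A$ over all reconstructed points.

**Corollary 5.1.** *Theorem 4.2 holds in the multiple triangle case.*

**Proof:** With probability tending to one, every triangle holds a regular sample of size of order $n$. Its OR-graph is connected, because a point of $M$ is adjacent to all others. In its AND-graph, the points of $M$ form a clique. By regularity, every corner point of depth at least $C\sqrt{\log n/n}$ has a neighbor whose depth is larger by a factor of at least $1.1$. Hence one component contains all but $O(\log n)$ of the points, including all points of $M$.

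Deleting $O(\log n)$ points preserves regularity with a larger constant, so Theorem 3.2 applies to each large component. The depths are iid with the same law as in one triangle, which proves (a). The proofs of (b) and (c) are unchanged, with each middle collapsed to its own point. $\blacksquare$

These tests do not use the areas of the triangles.

## 6 Discussion and Conclusions

For $r>3/2$, the proportional-edge PCD retains the barycentric coordinates of every point, up to symmetry, with an error close to the square of the spacing between points. For $r\ge2$, the two underlying graphs divide this information between them. The OR-graph records what happens near the $\mathcal Y$ points, and the AND-graph records what happens far from them. The weakness of edge density tests against small forbidden regions therefore comes from summarizing the graph by one count.

The estimator $\widehat{\mathcal X}$ is defined by a search over realizations, and we make no claim about its running time or its small-sample behavior. We have not determined whether the factor $\exp(C\sqrt{\log n})$ in the maximal error is needed. The underlying graphs with $r<2$, the digraph at $r=3/2$, growing $m$, and higher dimensions are not treated here.

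# APPENDIX

## Appendix 1: Proof of Theorem 3.1

Let $H=H(p,\rho)$.

**Lemma A.1.** *For every $\varepsilon>0$ there are $\varepsilon_1>0$ and $L$ with the following property. Let $w_i:I_i\to\mathbb R$ be bounded and measurable, with $|\sum_iw_i(b_i)|\le1$ on $H$ outside a set of area $\varepsilon_1$. Then there are $a,\beta_i$ with $a+\sum_i\beta_i=0$ such that, for each $i$, $|w_i(s)-as-\beta_i|\le L$ outside a set of length $\varepsilon$.*

**Proof:** If the lemma fails, take counterexamples with $\varepsilon_1=1/L\to0$ and divide them by $L$. It therefore suffices to show that, along a sequence for which $\sum_iw_i(b_i)\to0$ in measure, the $w_i$ differ from such affine triples by functions tending to zero in measure.

Fix an interior point $q$ of $H$ and a small $h>0$. Put $f(u)=w_1(b_1(q)+u)$ and $g(v)=w_2(b_2(q)+v)$. For some $\xi\to0$,
$$|f(u)+g(v)+w_3(b_3(q)-u-v)|\le\xi$$
on $[-5h,5h]^2$ outside a set of measure $\xi$. Compare the arguments $(u+s,v)$ and $(u,v+s)$. For each $s\in[0,3h]$ this gives
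$$|\{f(u+s)-f(u)\}-\{g(v+s)-g(v)\}|\le2\xi\tag{5}$$
on $[-5h,2h]^2$ outside a set of measure $2\xi$. Choosing $v$ by Fubini's theorem, we obtain a bounded function $d$ such that, for each $s$, $|f(u+s)-f(u)-d(s)|\le2\xi$ outside a set of $u$ of length $O(\xi)$.

If $s+\tilde s\le3h$, choose $u\in[-5h,-h]$ outside the three relevant exceptional sets. This yields $|d(s+\tilde s)-d(s)-d(\tilde s)|\le6\xi$. Put $a=d(3h)/(3h)$, $d_0(s)=d(s)-as$, and $S=\sup|d_0|$. For $s\le3h/2$, doubling gives $|d_0(s)|\le S/2+3\xi$. For larger $s$, we have $|d_0(s)|\le|d_0(3h-s)|+6\xi$. Hence $S\le18\xi$.

Thus $f(u+s)-f(u)-as\to0$ in measure in $(u,s)$, and by (5) the same holds for $g$. Fix suitable $u,v\in[-2h,-h]$. It follows that $f$ and $g$ are asymptotically affine in measure on $[-h,h]$, with the same slope $a$. The original relation then gives the same for $w_3$, with the required relation among the intercepts.

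Affine functions that agree asymptotically in measure on an interval have asymptotically equal coefficients. Since the interior of $H$ is connected, one triple serves throughout. $\blacksquare$

For a homothety $\ell$, put $e_i(x)=b_i(x')-\ell_i(b_i(x))$, so that $\sum_ie_i(x)=0$. Say that $\lambda$ has a *$(\nu,\mu)$-cover* if there are sets $B_i\subset I_i$, each a union of at most $\nu$ intervals of total length at most $\mu$, such that
$$x\in\mathcal X\cap H,\quad |e_i(x)|>\lambda\quad\Longrightarrow\quad b_i(x)\in B_i .$$

**Step 1: Most errors are $O(1/n)$.** We show that for each $0<\varepsilon\le\rho/4$ there are a constant $s_0\ge1$ and a homothety with $|a|\le a_0:=2/\rho$ for which $s_0/n$ has an $(\varepsilon n,\varepsilon)$-cover.

Divide each $I_i$ into $N=\lfloor\gamma n\rfloor$ equal bins, where $\gamma\le\varepsilon$ is a small constant, and put $h=2/(\gamma N)$. Let $\varphi_i(m)$ be the largest $b_i(x')$ among the $x\in\mathcal X\cap H$ with $b_i(x)$ in the first $m$ bins, or zero if there is none. Call bin $m\ge3$ *good* if bin $m-1$ has a cut in its interior and $\varphi_i(m)-\varphi_i(m-2)\le h$. These differences sum to at most 2. Together with the ruler property, this shows that the other bins have total length at most $C\Lambda(\gamma)$.

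If $b_i(x)$ lies in a good bin $m$, then $\varphi_i(m-2)\le b_i(x')\le\varphi_i(m)$. Regard $\varphi_i$ as a step function on $I_i$. Every $x\in\mathcal X\cap H$ with three good coordinates then satisfies
$$0\le\sum_i\varphi_i(b_i(x))-1\le3h .$$
The points of $H$ with good coordinates that violate this relation form two $(N+2)$-sets containing no point of $\mathcal X$. By regularity, the relation holds on $H$ outside a set of area $C\Lambda(\gamma)$.

For small $\gamma$, Lemma A.1 applies to $(\varphi_i-1/3)/(3h)$. It gives a homothety with $|\varphi_i-\ell_i|\le3hL$ outside a set of length $\varepsilon/2$. Since $0\le\varphi_i\le1$ and $h\to0$, its slope satisfies $|a|\le a_0$. Let $B_i$ consist of the bins that are not good and the bins on which $|\varphi_i-\ell_i|>3hL$ throughout. In all other bins,
$$|e_i|\le h+3hL+2\rho a_0/N\le s_0/n .$$

**Step 2: Larger errors are much rarer.** Suppose that $\lambda$ has a $(\nu,\mu)$-cover with $\nu\ge1$ and $\mu\le\rho/4$, and put $y=(\nu+\mu/\lambda)/n$. We show that $4\lambda$ has a $(\tilde\nu,\tilde\mu)$-cover with
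$$\tilde\mu=C_1\Lambda(y),\qquad\tilde\nu=2+a_0\tilde\mu/\lambda,\tag{6}$$
where $C_1$ does not depend on $\varepsilon$ or $s_0$.

Fix $i$ and now put $h=\lambda/a_0$. Scanning from the left, cover the values $b_i(x)$ with $e_i(x)>4\lambda$ by disjoint intervals $[b_i(x_l),b_i(x_l)+h]\cap I_i$, where $e_i(x_l)>4\lambda$. The left endpoints lie in $B_i$ and are more than $h$ apart, so there are at most $\nu+\mu/h$ intervals.

From each interval delete the part up to and including the first cut to the right of its left endpoint. If it has no such cut, delete all of it. The deleted length is at most $C\Lambda(y)$. Call the remainder $J$.

Let $z\in\mathcal X\cap H$ have $b_i(z)\in J$. Then $b_i(z')\ge b_i(x_l')$ for the corresponding $l$, so $e_i(z)>4\lambda-a_0h=3\lambda$. The three errors sum to zero, so $b_j(z)\in B_j$ for some $j\ne i$. Hence
$$\{x\in H:\ b_i\in J,\ b_j\notin B_j,\ b_k\notin B_k\}$$
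contains no point of $\mathcal X$. It is a $\lceil Cny\rceil$-set whose sections over $J$ have length at least $\rho-2\mu\ge\rho/2$. Regularity gives $|J|\le C\Lambda(y)$.

Treat $e_i<-4\lambda$ in the same way, scanning from the right. In each scan, every interval has length $h$, except possibly one that is truncated by the end of $I_i$. This proves (6).

**Step 3: Iteration.** Choose $\varepsilon$ so that $C_1\Lambda(2\varepsilon)\le\rho/4$. Iterate (6) at the levels $\lambda_m=4^ms_0/n$. The corresponding quantities satisfy $y_0\le2\varepsilon$ and
$$y_{m+1}\le\frac2n+\frac{C_2\Lambda(y_m)}{4^ms_0}.$$
Put $\eta_m=\max\{2\varepsilon\,2^{-m(m-1)/2},\,4/n\}$. Since $\log(e+1/\eta_m)\le C(1+m^2)$, we may enlarge $s_0$ so that $C_2\log(e+1/\eta_m)\le2^{m-1}s_0$ for all $m$. Then $y_m\le\eta_m$ implies
$$y_{m+1}\le2/n+2^{-m-1}\eta_m\le\eta_{m+1}.$$
In particular, the condition $\mu\le\rho/4$ persists. By regularity, at most $Cn\Lambda(\eta_m)$ points have error exceeding $\lambda_{m+1}$.

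Let $m^*$ be the first index with $\eta_m=4/n$. It is of order $\sqrt{\log n}$. The preceding bound and monotonicity prove (4) for $s/n\le2\lambda_{m^*+1}$.

The cover of $\lambda_{m^*+1}$ has length at most $C\log n/n$, which is less than $h=\lambda_{m^*}/a_0=o(1)$. All its intervals are therefore truncated. Thus $e_i>\lambda_{m^*+1}$ occurs only within $h$ of the upper end of $I_i$, and $e_i<-\lambda_{m^*+1}$ only within $h$ of the lower end. A point with error above $2\lambda_{m^*+1}$ has coordinates of both kinds, so it lies within $2h$ of a vertex of $H$. No such point lies in $K$, and (4) follows for all $s$. $\blacksquare$

We record two consequences.

**Lemma A.2. Patching:** *Let $\mathcal X$ be regular, and let $\Omega\subset T$ be connected and relatively open. Suppose that each point of $\Omega$ has a fixed hexagon as a neighborhood in $T$, and that this hexagon is ordered for large $n$. Then one homothety satisfies (4) on every compact $K\subset\Omega$.*

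**Proof:** Suppose that two homotheties satisfy (4) on a common disc. By regularity, the disc contains two points, at distance bounded below, at which both errors are $O(1/n)$. The coefficients therefore differ by $O(1/n)$, and such a change preserves (4). Connect a finite cover of $K$ to one fixed hexagon by finitely many overlapping hexagons. $\blacksquare$

**Lemma A.3. Boundary:** *Let $\mathcal X$ be regular, and let a ruler on $[0,u]$ order $S$ in direction $i$. Let $K\subset S$ be a box whose sections over $[0,u]$ have lengths bounded below. Suppose that $|b_i(x')-g(b_i(x))|\le\Delta$ on $\mathcal X\cap K$, where $g$ is affine with bounded slope. Suppose also that at least $(\log n)^2$ points of $\mathcal X\cap S$ have $b_i(x')\le\Delta$. Then $|g(0)|\le\Delta$. Moreover, for fixed $u_1<u$, the estimate extends to all $x\in\mathcal X\cap S$ with $b_i(x)\le u_1$.*

**Proof:** Every subinterval of $[0,u]$ of length $C\log n/n$ contains a cut and the $b_i$-value of a point of $\mathcal X\cap K$. Using such a point near zero, we get $g(0)\ge-\Delta$. By the ordering, we also get $b_i(x')\ge g(0)-\Delta$ for all $x\in\mathcal X\cap S$ with $b_i(x)\ge C\log n/n$. Only $O(\log n)$ points are excluded, so $g(0)\le\Delta$.

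Now compare any $x$ with points of $K$ just above and just below it, separated from it by cuts. If $b_i(x)<C\log n/n$, use $b_i(x')\ge0$ for the lower bound. $\blacksquare$

## Appendix 2: Proof of Theorem 3.2 for the Digraph

Let $\mathrm{Out}(x)$ consist of $x$ and its out-neighbors. Fix a small $\eta>0$ and then a large $L$. Call $x$ a *marker* if $\eta n\le|\mathrm{Out}(x)|\le n-L\log n$. In either configuration, regularity shows that a marker has $rt(x)\ge\sqrt\eta/C$ and $c(x)\ge L\log n/(Cn)$, with $C$ independent of $\eta$ and $L$.

Markers of the same type have nested out-neighborhoods. If markers $x,z$ have different types $i,j$, the box $\{t_i\le rt(x),\ b_j<c(z)\}$ contains a point, so $\mathrm{Out}(x)\not\subset\mathrm{Out}(z)$. The digraph therefore determines the partition of the markers by type. Permute the coordinates of $\mathcal X'$ so that the types agree.

The box $\{b_i>1-1/r,\ b_j\le1-1/r,\ b_k\le1-1/r\}$ consists of points of type $i$. Its section at $t_i=s<1/r$ has length at least $\min(s,2-3/r)$, and $2-3/r>0$. For small $\eta$, its points with $C\log n/n\le c(x)\le9/10$ are markers. Their values $c(x)$ form a ruler on $[0,9/10]$, and by (1) this ruler orders all of $T$ in direction $i$.

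Apply Lemma A.2 with $\Omega=\{\max_ib_i<9/10\}$. Then apply Lemma A.3 with $S=T$, $K=\{\max_ib_i\le4/5\}$, $u=3/4$, and $u_1=1/2$. Its last hypothesis holds because $\mathcal X'$ is regular. We obtain $\beta_i=O(\Delta)$, and hence $a=1+O(\Delta)$. Thus $|b_i(x')-b_i(x)|\le\Delta$ whenever $b_i(x)\le1/2$. Every point has two such coordinates. $\blacksquare$

## Appendix 3: Proof of Theorem 3.2 for the OR-Underlying Graph

Say that two points *conflict* if they are non-adjacent, as in (3).

**Step 1: The corners.** For $z\in\mathcal C_j$, the set conflicting with $z$ is contained in $\{b_j<c(z)\}$. For each $i\ne j$, it contains $\{t_i<1/(2r),\ b_j<c(z)\}$. Both boxes have area comparable to $c(z)$. Counting conflicts in the two configurations gives
$$c(z')^+\le C\{c(z)^++\log n/n\},\qquad c(z)^+\le C\{c(z')^++\log n/n\}.\tag{7}$$

Points of depth less than $1/(2r)$ in different corners always conflict. Their three classes must therefore occupy three different corners in $\mathcal X'$, and we permute the coordinates so that each class keeps its corner. Any $z\in\mathcal C_j$ with $c(z)\ge C\log n/n$ conflicts with such points in both other corners, so $z'\in\mathcal C_j$.

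**Step 2: A comparison.** For every $\eta>0$ there is $\theta(\eta)>0$ with the following property. Let $x\in\mathcal X\cap\mathcal C_i$ satisfy $c(x)\ge C\log n/n$ and $b_j(x)\le\theta$, and let $z\in\mathcal X\cap\mathcal C_j$ satisfy $c(z)\ge\eta$. Then
$$b_i(z)<c(x)\iff b_i(z')<c(x').\tag{8}$$

Indeed, regularity provides $z_0\in\mathcal X\cap\mathcal C_j$ with $\theta<c(z_0)<2\theta$ and $b_i(z_0)<c(x)$. It conflicts with $x$, so $b_j(x')<c(z_0')$. For small $\theta$, (7) gives $c(z_0')<c(z')$. The last inequality in (3) thus holds for $x,z$ in both configurations, which proves (8).

Consequently, these values $c(x)$ form a ruler on $[0,1/2]$ that orders $\{c_j\ge\eta\}$ in direction $i$, for each $i\ne j$.

**Step 3: Rigidity along the sides.** Let $p$ lie on the segment $\{b_k=0,\ 0<c_j<1/r\}$, and take a small hexagon $H\subset\mathcal C_j$ having $p$ as the midpoint of a side. Step 2 orders $H$ in directions $i$ and $k$.

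Choose $\eta$ with $(1-\eta)/r>c(p)$, and shrink $H$ so that $b_k\le\theta(\eta)$ and $c<(1-\eta)/r$ on it. The values $b_j(w)$, for $w\in\mathcal X\cap\{c_k\ge\eta\}$, form a ruler on $c(H)$. For these $w$ and for $z\in\mathcal X\cap H$, (8) reads
$$b_j(w)<c(z)\iff b_j(w')<c(z').\tag{9}$$
Since $c$ is an increasing affine function of $b_j$ on $\mathcal C_j$, this orders $H$ in direction $j$ as well.

Lemma A.2 now gives a homothety $\ell^{jk}$, of slope $a_{jk}$, that is valid on a connected neighborhood $\Omega_{jk}\subset\mathcal C_j$ of the segment. On compact subsets of $\Omega_{jk}$ we have $c(z')=g_{jk}(c(z))+O(\Delta)$, where $g_{jk}$ is affine with slope $a_{jk}$.

**Step 4: The whole corner.** Fix a small $\eta$. Let $w\in\mathcal X$ satisfy $c_k(w)\ge\eta$ and $b_j(w)\ge\eta$. Then $b_j(w)\le(1-\eta)/r$. A thin fixed strip in $\Omega_{jk}$ contains points whose values $c(z)$ lie within $C\log n/n$ of $b_j(w)$, on either side of it. By (9),
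$$b_j(w')=g_{jk}(b_j(w))+O(\Delta).\tag{10}$$

Apply (10) on discs in $\Omega_{kj}$ and $\Omega_{ki}$. It shows that $g_{jk}$ agrees, up to $O(\Delta)$, with the $j$th components of $\ell^{kj}$ and $\ell^{ki}$. All six slopes therefore equal one number $a$, up to $O(\Delta)$. Moreover, (10) holds on a fixed box in $\Omega_{kj}$ that reaches the side $b_j=0$.

Since $\mathcal X'$ is regular, at least $(\log n)^2$ of its points have $c_k\ge1/2$ and $b_j\le\Delta$. By Step 1, their counterparts lie in $S=\{c_k\ge\eta\}$. Lemma A.3 gives $g_{jk}(0)=O(\Delta)$ and extends (10) to all of $S$.

Hence $b_j(w')=ab_j(w)+O(\Delta)$ whenever $c_k(w)\ge\eta$ and $j\ne k$. For $z$ in a compact part of $\Omega_{jk}$, we now have both $t(z')=at(z)+O(\Delta)$ and $c(z')=ac(z)+O(\Delta)$. The identity $c+rt=1$ gives $a=1+O(\Delta)$. This proves the theorem on $\{c\ge\eta\}$. $\blacksquare$

## Appendix 4: Proof of Theorem 3.2 for the AND-Underlying Graph

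Put
$$\tau_i=\max(t_i,rc_j,rc_k),\qquad V_i=\{x\notin\mathcal Y_3:\ t_i(x)>r\max(c_j(x),c_k(x))\}.$$
Note that $\tau_i=t_i$ where $t_i\le1/2$. We use three consequences of (2).

(F1) If $x$ and $w$ are adjacent, then $\tau_i(x)\le rt_i(w)$. This uses $c_j(x)\le b_j(w)\le t_i(w)$.

(F2) Let $s\le1/2$ and $t_i(x)/r\le s\le rt_i(x)$. The points adjacent to $x$ on the line $t_i=s$ are those with $b_j\ge c_j(x)$ and $b_k\ge c_k(x)$. They form a set of length $\{s-\max(0,c_j(x),c_k(x))\}^+$.

(F3) The points adjacent to $x$ form a box of area comparable to $t(x)^2$. Indeed, if $x$ has type $i$, this box lies in $\{t_i\le rt(x)\}$ and contains all points of type $i$ with depth in $[t(x)/r,t(x)]$.

**Lemma A.4.** *The coordinates of $\mathcal X'$ can be permuted so that, for each fixed $\eta>0$ and uniformly over $x\in\mathcal X$ with $t(x)\ge\eta$, we have $t(x')\ge\eta/C$ and*
$$\min(\tau_i(x'),r/2)=\min(\tau_i(x),r/2)+o(1),\qquad i=1,2,3.$$

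**Proof:** The first assertion follows from (F3) and regularity. For the second, it suffices to find a suitable subsequence of any sequence of pairs. We may therefore assume that the empirical measure of the pairs $(x,x')$ converges weakly to a measure $\pi$ on $T^2$.

By regularity, both marginals of $\pi$ have densities bounded above and below. The boundary of relation (2) is null, so for $\pi\otimes\pi$-almost all pairs, adjacency is the same in the two components. For an event $S$, let $\mathcal N(S)$ be the event of being adjacent to a part of $S$ of positive measure. Up to null sets, it can be computed in either component. By (F1) and (F2),
$$\mathcal N\{t_i(x)<s\}=\{\tau_i(x)<rs\}\qquad(0<s\le1/2),\tag{11}$$
and likewise for $x'$.

*Near the vertices.* By (F3), $t(x)$ and $t(x')$ are comparable almost surely. For small $s$, we thus have $t(x')<1/(2r)$ on $S=\{t_i(x)<s\}$. By the proof of Lemma 2.1(b), a point with $t_j=u<1/(2r)$ is adjacent exactly to the points with $u/r\le t_j\le ru$.

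Divide $S$ into layers on each of which $t_i(x)$ varies by the factor $\sqrt r$. Points in the same or consecutive layers are adjacent. Hence $x'$ stays in one corner on $S$, and the essential range of $\log t(x')$ on $S$ is unbounded below and has no gap longer than $\log r$. The same argument with the components exchanged shows that different $i$ give different corners. Permute the coordinates so that the corners agree.

Let $s'$ be the essential supremum of $t_i(x')$ on $S$. Computing $\mathcal N(S)$ in both components gives $\{t_i(x)<rs\}=\{t_i(x')<rs'\}$. So for all small $s$ there is $\varphi_i(s)$ with
$$\{t_i(x)<s\}=\{t_i(x')<\varphi_i(s)\}.$$
Comparing measures shows that $\varphi_i$ is continuous and strictly increasing. By (11), $\varphi_i(rs)=r\varphi_i(s)$. Extend $\varphi_i$ to $(0,\infty)$ by this rule.

Repeated use of (11) gives $\{\tau_i(x)<s\}=\{\tau_i(x')<\varphi_i(s)\}$ whenever both $s$ and $\varphi_i(s)$ are at most $r/2$. Therefore, almost surely,
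$$\tau_i(x)<r/2\ \text{ and }\ \tau_i(x')<r/2\quad\Longrightarrow\quad\tau_i(x')=\varphi_i(\tau_i(x)).\tag{12}$$

*In the middle.* Almost surely on $\{x\in M\}$, we have $\tau_i(x)=t_i(x)<1$ for all $i$. We claim that also $\tau_i(x')=t_i(x')$. Otherwise, for some $j\ne i$, we have $x'\in\mathcal C_j$ and $\tau_i(x')=rc_j(x')$. Then $t_j(x')=\varphi_j(t_j(x))$ by (12), and there are two cases.

- If $\tau_i(x')<r/2$, then (12) gives $\varphi_i(t_i(x))=r\{1-r\varphi_j(t_j(x))\}$.
- If $\tau_i(x')\ge r/2$, then $x'\notin W_{\rm and}$, so the set of neighbors is determined by $t_j(x')$. By (F1) and (F2), this set determines $t_i(x)$, as $r$ times the essential infimum of $t_i$ over the first components of the neighbors.

In either case $t_i(x)$ is a measurable function of $t_j(x)$. This confines $x$ to a null set and proves the claim.

By (12) and continuity, $\sum_i\varphi_i(t_i(x))=2$ throughout $M$. The proof of Lemma A.1 shows that continuous solutions of this equation are affine with a common slope. So $\varphi_i(s)=as+\gamma_i$ on $[1/r,1]$. The relation $\varphi_i(1)=r\varphi_i(1/r)$ forces $\gamma_i=0$, and then $a=1$. Thus every $\varphi_i$ is the identity, and $t_i(x')=t_i(x)$ almost surely when either is below $1/2$.

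*All points.* Let $(z,z')$ be any limit of corresponding sample points with $t(z)\ge\eta$, and suppose that $\tau_i(z)<r/2$. By (F2), there are open sets of points $w$ that satisfy (2) strictly with $z$ and have $t_i(w)<1/2$ arbitrarily close to $\tau_i(z)/r$. For large $n$, each such set contains a sample point with $t_i(w')=t_i(w)+o(1)$. Applying (F1) in $\mathcal X'$ gives $\tau_i(z')\le\tau_i(z)$. The same argument with the configurations exchanged completes the proof. $\blacksquare$

We have $c_i^+=\{1-r\min(\tau_i,r/2)\}^+$ and $t_i\le\min(\tau_i,r/2)$. Away from $\mathcal Y_3$, the lemma therefore yields
$$c_i(x')^+=c_i(x)^++o(1),\qquad t_i(x')\le\tau_i(x)+o(1),\qquad t_i(x)\le\tau_i(x')+o(1).\tag{13}$$
In particular, if $x$ ranges over a compact subset of $V_i$, then so does $x'$, and $t_i(x')=t_i(x)+o(1)$. Hence $x'=x+o(1)$ on a neighborhood of $M$.

**Step 1: Rigidity in the middle.** Let $p_j$ be the midpoint of the segment $\{t_j=1/r\}$. Let $p$ be an interior point of $M$ or one of the points $p_j$. Given $l\in\{1,2,3\}$, let $q\in\mathcal C_l$ be the point on the median through $\mathsf y_l$ with $t_l(q)=t_l(p)/r$. We claim that, for small $\rho$, all $z\in\mathcal X\cap H(p,\rho)$ and $w\in\mathcal X\cap H(q,\rho)$ satisfy
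$$t_l(z)\le rt_l(w)\iff t_l(z')\le rt_l(w').\tag{14}$$

Since $w,w'\in\mathcal C_l$, the two sides say that $w\to z$ and $w'\to z'$. It therefore suffices to show that $z\to w$ and $z'\to w'$. If $p$ is interior to $M$, this holds because $z,z'\in M$.

If $p=p_j$, then $\tau_j(q)<1$. Indeed, $\tau_j(q)=1/r^2$ when $l=j$, and $rc_l(q)=1/2$ otherwise. By (13), $b_j(w)$ and $b_j(w')$ are bounded away from zero. On the other hand, $c_j(z)$ and $c_j(z')$ are at most $r\rho+o(1)$, and the other two functions $c_i,c_k$ are negative at $z$ and $z'$. This proves (14).

The values $rt_l(w)$ thus provide a ruler in each direction, and $H(p,\rho)$ is ordered. Let $\Omega$ be the interior of $M$ together with small discs about $p_1,p_2,p_3$. Lemma A.2 gives a homothety on $\Omega$. We write it as $t_i\mapsto at_i+\gamma_i$, where $2a+\sum_i\gamma_i=2$.

**Step 2: The homothety is nearly the identity.** Choose $q\in\Omega\cap\mathcal C_i$ on the median through $\mathsf y_i$, and $p$ interior to $M$ with $t_i(p)=rt_i(q)$. For small $\rho$, both hexagons in (14) lie in $\Omega$. Call a point *good* if its error from the homothety is at most $s/n$.

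Divide the range of $t_i$ on $H(p,\rho)$ into $\lfloor n/s\rfloor$ equal bins. By (4) and regularity, the bins containing no value $t_i(z)$ of a good $z\in H(p,\rho)$ have total length at most $C\{e^{-(\log s)^2/C}+\Lambda(1/s)\}$. The same holds for the values $rt_i(w)$ of good $w\in H(q,\rho)$. For a large fixed $s$, some two adjacent bins therefore each contain values of both kinds.

Apply (14) with $z$ in the lower bin and $w$ in the upper bin, and then the other way round. This gives $(r-1)\gamma_i=O(1/n)$, and hence $a=1+O(1/n)$. So (4) holds on compact subsets of $\Omega$ with $\ell$ equal to the identity. This proves the bound on the mean error.

**Step 3: The depths in the corners.** Everything proved so far also holds with $\mathcal X$ and $\mathcal X'$ exchanged. Fix $i$. Call a level $s$ *accurate* if $|t_i(w')-t_i(w)|\le\Delta$ whenever $t_i(w)$ or $t_i(w')$ lies in some fixed neighborhood of $s$.

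Let $1/r^2\le s<1/r$, and let $t_i(w)$ be near $s$. The point with $t_i=rs$ on the median through $\mathsf y_i$ lies in $\Omega$. Near it there is $z\in\mathcal X$ with $0\le rt_i(w)-t_i(z)\le C\log n/n$. This $z$ lies in $M\cup\mathcal C_i$ and is adjacent to $w$, so
$$rt_i(w')\ge t_i(z')\ge rt_i(w)-\Delta .$$
By (13), $t_i(w')$ is also near $s$, and exchanging the configurations gives the reverse bound. Thus $s$ is accurate.

The same argument, with $z$ at an accurate level $s<1/r$, shows that $s/r$ is accurate. Hence every level in $(0,1/r)$ is accurate.

**Step 4: The rest of the visible region.** Let $x$ range over a compact subset of $V_i$. If $t_i(x)\ge1-C\log n/n$, then trivially $t_i(x')\le t_i(x)+\Delta$. Otherwise (F2) and regularity provide a neighbor $w\in\mathcal X$ with $0\le rt_i(w)-t_i(x)\le C\log n/n$.

If $t_i(x)$ is bounded away from 1, Step 3 applies to $w$ and gives
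$$t_i(x')\le rt_i(w')\le t_i(x)+\Delta .$$
Exchanging the configurations gives the reverse bound. Since the segment $\{t_i=1/r\}$ lies in $V_i$, this shows that the level $1/r$ is accurate too. The same argument then covers $t_i(x)$ near 1. Thus $|t_i(x')-t_i(x)|\le\Delta$ on compact subsets of $V_i$.

Finally, a point of $W_{\rm and}$ of type $j$ lies in $V_j$. It also lies in $V_i$ for an index $i\ne j$ minimizing $b_i$, because $t_i>rc$ there. Two coordinates determine a point, and a finite cover of $K$ completes the proof. $\blacksquare$
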